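# Optimal Ranks for Low Tensor-Rank Adaptation of Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low tensor-rank adaptation (LoTRA) fine-tunes a Kolmogorov–Arnold network (KAN) by adding a tensor of small Tucker rank to each layer. Its known guarantee is informative only when the full fine-tuning update is already close to low rank. We determine the rank that is needed without this hypothesis. In a normalized smooth KAN of fixed depth, every bounded update can be replaced by an adapter of Tucker rank $(r,r,r)$ with root-mean-square error $O(1/r)$. This holds for every input distribution, uniformly in the widths and the number of basis functions, and it extends to derivatives. In a residual KAN with $L$ blocks, the error is $O(\log^7(rL)/(rL))$, so rank $(1,1,1)$ suffices in deep networks of any width. The first rate is optimal, and the second is optimal up to the logarithmic factor. Neither rate is obtained by approximating the update tensor. In fixed depth, every deterministic data-independent compression has worst-case error at least of order $r^{-1/2}$.

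## I. Introduction

The Kolmogorov–Arnold representation theorem writes a continuous multivariate function in terms of univariate functions and addition. KANs [1] turn this into a deep architecture with a trainable univariate function on every edge. Once these functions are expanded in a basis, each layer is described by a third-order tensor.

Gao, Ng, and Tan [2] introduced LoTRA, the Tucker analogue of low-rank adaptation (LoRA) [3], and used it to transfer KANs between partial differential equations (PDEs). They bound the loss of accuracy by the singular values that the higher-order SVD (HOSVD) [4] discards from the full update. The decay of these singular values is supported by experiments. If the spectrum is flat, the bound is of no use until the rank is comparable to the width.

The closest results for matrices have related limitations. Zeng and Lee [5] prove exact adaptation of ReLU networks at a rank proportional to the width, and give singular-value bounds at smaller ranks. For deep linear networks, their spectral error is the $(rL+1)$-st singular value of the update. This gives $(rL)^{-1/2}$ when the Frobenius norm is bounded. For linearized networks, random projections give the rate $r^{-1/2}$ [6], and rank of order $\sqrt N$ suffices for $N$ data points [7]. A recent analysis of Tucker adapters [8] again relies on the HOSVD estimate.

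We ask which rank is needed to reproduce the fine-tuned *function* in a deep nonlinear network, with no assumption of spectral decay. The answers are as follows.

(i) For every smooth KAN, the HOSVD tail in the bound of [2] can be divided by the rank, at the cost of tripling the rank and adding a second-order term (Theorem 1).

(ii) For normalized KANs, rank $O(1/\varepsilon)$ reproduces values and derivatives to accuracy $\varepsilon$ (Theorem 2).

(iii) For residual KANs, it suffices that $rL$ be of order $1/\varepsilon$, up to logarithms (Theorem 3).

(iv) These rates are optimal, up to the logarithms in (iii), among all adapters of the given rank (Theorem 4).

With one basis function, a KAN is a multilayer perceptron, so the results also apply to LoRA.

Several ideas are borrowed. Treating the leading singular directions exactly and sampling the rest is the principle of the Hutch++ trace estimator [9]. Rank-one random probes are studied in [10], and unbiased compression of network weights appears in [11]. The residual construction draws on chattering controls, and its analysis uses the variation norms of Young integration [12].

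## II. Background and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The 2-variation of a vector-valued path or sequence is
$$V(y)=\sup_{t_0<\dots<t_N}\Big(\sum_i|y(t_i)-y(t_{i-1})|^2\Big)^{1/2}.$$
Its restriction to an interval $J$ is $V(y;J)$.

### B. Kolmogorov–Arnold Networks

Let $b=(b_1,\dots,b_{n_d})$ be the basis of a layer. Different layers may use different bases. Layer $\ell$ computes
$$z_{\ell+1,q}=\sum_{p=1}^{n_\ell}\phi_{\ell,p,q}(z_{\ell,p}),\qquad \phi_{\ell,p,q}=\sum_{c=1}^{n_d}a_{\ell,p,q,c}\,b_c .$$
Let $X(z)$ be the matrix with rows $b(z_p)$. For $\mathcal A\in\mathbb R^{n\times m\times n_d}$, let $\mathcal A[X]\in\mathbb R^m$ be its contraction with $X$ in modes 1 and 3. Let $\mathcal A(v)\in\mathbb R^{n\times n_d}$ be its contraction with $v\in\mathbb R^m$ in mode 2.

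A *plain* KAN has $z_1=x$ and $z_{\ell+1}=\mathcal A_\ell[X(z_\ell)]$, with scalar output $\Psi(x)=z_{L+1}$. A *residual* KAN of width $n$ has
$$z_{\ell+1}=z_\ell+\mathcal A_\ell[X(z_\ell)],\quad \ell=1,\dots,L,\qquad \Psi(x)=\sum_{p=1}^n\phi^{\rm out}_p(z_{L+1,p}).$$
Here $z_1$ is $x$ or the result of an input layer.

### C. Tucker Decomposition and LoTRA

A tensor has Tucker rank at most $(r,r,r)$ if its three unfoldings have rank at most $r$. Let $\Psi_{\rm tg}$ be a fully fine-tuned network, and let $\mathcal E_\ell=\mathcal A_{\ell,\rm tg}-\mathcal A_{\ell,\rm pt}$ be its update from the pre-trained tensor. A *rank-$r$ adapter* is a network $\Psi_{\rm ft}$ with tensors $\mathcal A_{\ell,\rm pt}+\widehat{\mathcal E}_\ell$, where each $\widehat{\mathcal E}_\ell$ has Tucker rank at most $(r,r,r)$. In a residual KAN we constrain the $L$ blocks. The input and output layers are left uncompressed, as in the PDE experiments of [2].

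For a tensor $\mathcal E$ with unfoldings $E^{(i)}$, put
$$\tau_i(k)^2=\sum_{j>k}\sigma_j(E^{(i)})^2,\qquad \tau(\mathcal E,k)^2=\sum_{i=1}^3\tau_i(k)^2\le3\|\mathcal E\|_F^2 .$$
The error bound in [2, Theorem 1] has the form $\sum_\ell C_\ell\,\tau(\mathcal E_\ell,r)$.

Our adapters are random, and their law does not depend on the data. Suppose $\|\Psi_{\rm ft}(x)-\Psi_{\rm tg}(x)\|_{L^2}\le\varepsilon$ for every $x$. By Fubini's theorem, each input distribution $\mu$ then admits a fixed adapter with $L^2(\mu)$ error at most $\varepsilon$. A single draw has error at most $2\varepsilon$ with probability at least $3/4$.

## III. Methods

### A. Motivation

An error $\delta$ in a hidden layer changes the output by $\langle v,\delta\rangle+O(|\delta|^2)$, where $v$ is the back-propagated gradient. An output error of order $1/r$ therefore tolerates $|\delta|\approx r^{-1/2}$, provided that $\delta$ is nearly orthogonal to $v$. Truncation cannot guarantee this, because $v$ varies with the input. We use randomness to obtain it for each fixed $v$.

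### B. Adapting One Layer

Fix $\mathcal E\in\mathbb R^{n\times m\times n_d}$ and $k\ge1$. Let $P_i$ project onto the leading $2k$ left singular vectors of $E^{(i)}$, with $P_i=I$ if the dimension is smaller. Put $Q_i=I-P_i$. Draw independent standard Gaussian vectors $g_j\in\mathbb R^n$ and $h_j\in\mathbb R^{n_d}$, and set
$$N_1=\frac1k\sum_{j=1}^kg_jg_j^\top-I,\qquad N_3=\frac1k\sum_{j=1}^kh_jh_j^\top-I.$$
With $\mathcal E'=\mathcal E\times_2P_2$ and $\mathcal E''=\mathcal E\times_2Q_2$, define
$$\widehat{\mathcal E}=\mathcal E'\times_1(I+N_1Q_1)\times_3(I+N_3Q_3)+\frac1k\sum_{j=1}^k\mathcal E''\times_1g_jg_j^\top\times_3h_jh_j^\top.\tag{1}$$
The mode-$i$ fibers of $\widehat{\mathcal E}$ lie in the range of $P_i$ plus the span of $k$ vectors. For $i=1,2,3$, these vectors are $g_j$, $\mathcal E''[g_jh_j^\top]$, and $h_j$, respectively. Hence the Tucker rank is at most $(3k,3k,3k)$. Also, $\mathbb E\widehat{\mathcal E}=\mathcal E$.

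### C. Adapting Residual Blocks Jointly

In a residual network we approximate the running sum of the updates. Let $S:[0,1]\to\mathbb R^{n\times nn_d}$ be 1-Lipschitz in Frobenius norm, with $S(0)=S(1)=0$. Its columns form $n_d$ slices, one for each basis function.

Fix a power of two $T\ge2$, a number $\theta\in[T^{-1/2},1]$, and an integer $\Lambda\ge2n_d(\log_2T)^2$. Call the intervals $((i-1)/T,i/T]$ *slots*.

1. Take the Faber–Schauder expansion $S=\sum_I\lambda_ID_I+S_{\rm rem}$. Here $I$ runs over dyadic intervals of length $h\ge2/T$, and $\lambda_I$ is the hat function of height one on $I$. The matrix $D_I$ is the midpoint value of $S$ minus the average of its endpoint values, so $\|D_I\|_F\le h$. The remainder is $S$ minus its linear interpolant on the slots.

2. Put $\rho=hT/2$ and take the SVD of each slice of $D_I$. For each power of two $k\le\theta^2T\rho$, write the sum of the singular triples numbered $k,\dots,2k-1$ as $(h/\sqrt k)UW$. We can take $U\in\mathbb R^{n\times k}$ and $W\in\mathbb R^{k\times nn_d}$ of operator norm at most one, with $W$ supported in that slice. Discard the remaining triples.

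3. Draw a uniformly random orthonormal basis $g_1,\dots,g_k$ of $\mathbb R^k$ and extend it periodically. Replace $\lambda_I(t)(h/\sqrt k)UW$ by
$$\eta\,U\Big(\sum_{i=1}^{m(t)}g_ig_i^\top\Big)W,\qquad \eta=\frac{2\sqrt k}{T}.\tag{2}$$
The integer $m(t)$ changes by one in each slot of $I$. It rises from $0$ to $\rho$ and then falls to $0$.

4. There are at most $\Lambda$ *types* $(h,k,\text{slice})$. Number them, and let type $c$ make its step at time $c/(\Lambda T)$ after the start of each slot.

Let $\widehat S$ be the right-continuous sum of all the paths (2). It jumps only at multiples of $1/(\Lambda T)$. Each jump is the mode-2 unfolding of a tensor of Tucker rank at most $(1,1,1)$.

## IV. Theoretical Analysis

We treat plain networks first, then residual networks, and finally lower bounds. The proofs are in the Appendix.

### A. Expressiveness of LoTRA

**Lemma 1.** *Let $\widehat{\mathcal E}$ be given by (1). Fix $X$ and $v$, and put $\delta=(\widehat{\mathcal E}-\mathcal E)[X]$ and $\tau=\tau(\mathcal E,k)$. Then $\mathbb E\delta=0$, and*

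$$\text{(a)}\ \ \|\langle v,\delta\rangle\|_{L^2}\le\frac{5\tau|v|\|X\|_F}{k},\qquad \text{(b)}\ \ \|\delta\|_{L^4}\le\frac{45\tau\|X\|_F}{\sqrt k},$$

$$\text{(c)}\ \ \|\delta_q\|_{L^2}\le\frac{6\|\mathcal E(e_q)\|_F\|X\|_F}{\sqrt k}.$$

Let $F_\ell$ be the map from $z_{\ell+1}$ to the output in the target network.

**Assumption 1.** In layer $\ell$, $\|X(z)\|_F\le B_\ell$ for all $z$. The map $F_\ell$ is $C^2$, with $|\nabla F_\ell|\le G_\ell$ and $\|\nabla^2F_\ell\|_{\rm op}\le H_\ell$.

Such constants exist whenever the basis functions are $C^2$ and bounded together with two derivatives. This includes Fourier bases and polynomial bases composed with $\tanh$. Under the hypotheses of [2], one can take $G_\ell B_\ell\le C_\ell$.

**Theorem 1.** *Under Assumption 1, apply (1) independently in each layer of a plain KAN. The resulting rank-$3k$ adapter satisfies, for every $x$,*
$$\|\Psi_{\rm ft}(x)-\Psi_{\rm tg}(x)\|_{L^2}\le\frac5k\Big(\sum_\ell G_\ell^2B_\ell^2\,\tau(\mathcal E_\ell,k)^2\Big)^{1/2}+\frac{1013}k\sum_\ell H_\ell B_\ell^2\,\tau(\mathcal E_\ell,k)^2 .$$

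This bound decays even if the spectrum is flat. To compare networks of different sizes, we fix a normalization. Let $K\ge0$ be an integer.

**Assumption 2.** The bases are $C^{K+2}$. For all layers and all $0\le j\le K+2$, the bases and the target edges satisfy
$$\sup_z|b^{(j)}(z)|\le M,\qquad \sum_p\|\phi^{(j)}_{\ell,p,q}\|_\infty\le M,\qquad \frac{n_\ell}{n_{\ell+1}}\sum_q\|\phi^{(j)}_{\ell,p,q}\|_\infty\le M.\tag{3}$$
The updates satisfy $\|\mathcal E_\ell(e_q)\|_F\le M/\sqrt{n_\ell}$ for every $q$.

Dense layers whose edges have coefficient vectors of size $O(1/n_\ell)$ are covered. Sparse layers with pre-trained edges of size $O(1)$ are also allowed. The update may have full rank and may change the hidden states by order one, so the network need not be close to its linearization.

**Theorem 2.** *Under Assumption 2, for every $r\ge3$ there is a random rank-$r$ adapter such that*
$$\|\partial^\alpha\Psi_{\rm ft}(x)-\partial^\alpha\Psi_{\rm tg}(x)\|_{L^p}\le\frac Cr$$
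*for all $x$, all multi-indices $|\alpha|\le K$, and all $p<\infty$. The constant depends only on $M,L,K,p$.*

In particular, $C$ is independent of the widths, the input dimension, and $n_d$.

### B. Trading Rank for Depth

**Lemma 2.** *The path $\Gamma=\widehat S-S$ from Section III-C has the following properties, with an absolute constant $C$.*

*(a) For all $t$ and unit vectors $u,v$, $\ \|u^\top\Gamma(t)v\|_{L^2}\le C\Lambda/(\theta T)$.*

*(b) For unit vectors $u,v$, $\ \|V(\Gamma v)\|_{L^4}+\|V(\Gamma^\top u)\|_{L^4}\le C\Lambda/\sqrt T$.*

*(c) For every realization and every vector-valued step function $\alpha$,*
$$V\Big(\int_{(0,\,\cdot\,]}d\Gamma\,\alpha\Big)\le C\Lambda\theta\log T\,\big(\sup|\alpha|+V(\alpha)\big).$$

Part (c) is deterministic. This matters because the adapted hidden states depend on the same random vectors as the adapter.

**Assumption 3.** At the input $x$, the target residual KAN has states $z_\ell$ and satisfies the following.

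- The block bases are $C^2$, with $|b(z_{\ell,p})|\le M$ and $\sup|b'|,\sup|b''|\le M$.
- We have $\|z_{\ell+1}-z_\ell\|_\infty\le M/L$ and $\|\mathcal E_\ell\|_F\le M/L$.
- For $j=1,2$, all row and column sums of $(\|\phi^{(j)}_{\ell,p,q}\|_\infty)_{p,q}$ are at most $M/L$.
- The output edges satisfy $|(\phi_p^{\rm out})'(z_{L+1,p})|\le M/n$ and $\|(\phi^{\rm out}_p)''\|_\infty\le M/n$.

This is the usual $1/L$ scaling of residual branches. No relation between the weights of different blocks is assumed.

**Theorem 3.** *There are constants $C$ and $R_0$, depending only on $M$ and $n_d$, with the following property. If $r\ge1$ and $rL\ge R_0$, there is a random rank-$r$ adapter such that*
$$\|\Psi_{\rm ft}(x)-\Psi_{\rm tg}(x)\|_{L^2}\le C\,\frac{\log^7(rL)}{rL}$$
*at every input $x$ for which Assumption 3 holds.*

Taking $r=1$, a single rank-one tensor per block reproduces full fine-tuning with error $O(L^{-1}\log^7L)$ at any width.

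### C. Optimality

**Theorem 4.** *There is an absolute constant $c>0$ for which the following hold.*

*(a) Let $r\ge1$ and $0<\gamma\le1$. There are a two-layer pre-trained KAN, a target satisfying Assumption 2 with $M=2$ for every $K$ and $\|\mathcal E_1\|_F=\gamma/4$, and an input distribution $\mu$, such that every rank-$r$ adapter satisfies*
$$\|\Psi_{\rm ft}-\Psi_{\rm tg}\|_{L^2(\mu)}\ge\frac{c\gamma}r,\qquad \sup_x|\Psi_{\rm ft}(x)-\Psi_{\rm tg}(x)|\ge\frac{c\gamma}{\sqrt r}.$$
*This remains true if everything after the first layer is replaced by an arbitrary measurable function.*

*(b) Let $r,L\ge1$. There are a pre-trained residual KAN, a target, and a distribution $\mu$ on whose support Assumption 3 holds with $M=4$, such that every rank-$r$ adapter has $L^2(\mu)$ error at least $c/(rL)$.*

These bounds place no restriction on the size of the adapter's entries, and the adapter may depend on $\mu$. The second bound in (a) shows why randomness is needed. Any deterministic data-independent rule, including HOSVD truncation, has error at least $c\gamma/\sqrt r$ at some input.

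## V. Applications

### A. Physics-Informed KANs

Suppose that the interior and boundary operators of a PDE are polynomials in the solution and its derivatives up to order $K$, with bounded coefficients. This covers the elliptic, Allen–Cahn, and hyperbolic equations in [2]. Let $\mathcal L$ be the weighted sum of their mean squared residuals. Under Assumption 2 the derivatives of $\Psi_{\rm tg}$ are bounded. Theorem 2 and Hölder's inequality therefore give a rank-$r$ adapter with
$$\sqrt{\mathcal L(\Psi_{\rm ft})}\le\sqrt{\mathcal L(\Psi_{\rm tg})}+C/r .$$
The constant now also depends on the operators and the loss weights. It does not depend on the collocation points or their number.

### B. Updates Produced by Gradient Descent

Consider full fine-tuning by stochastic gradient descent on a loss that is 1-Lipschitz in the output. Let the step in layer $\ell$ be $\eta_tn_{\ell+1}/n_\ell$, with $\sum_t\eta_t\le T_0$. Suppose that all iterates satisfy (3) for $j\le2$.

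Each sample gradient is a bounded multiple of the tensor product of a feature matrix and a back-propagated vector. By (6) below, every unfolding of $\mathcal E_\ell$ thus has nuclear norm at most $\nu_\ell=CT_0\sqrt{n_dn_{\ell+1}/n_\ell}$. Hence $\tau(\mathcal E_\ell,k)^2\le3\nu_\ell^2/k$, and Theorem 1 gives error $O(r^{-3/2})$, with a constant depending only on $M,L,n_d,T_0$. The example of Theorem 4(a) with $\gamma=(2r)^{-1/2}$ shows that this rate is optimal for updates of bounded nuclear norm.

### C. Slim KANs

Take the pre-trained tensors to be zero. Every KAN satisfying Assumption 2 with $\mathcal E_\ell=\mathcal A_{\ell,\rm tg}$ is then within $C/r$, in $L^2(\mu)$, of a Slim KAN of Tucker rank $(r,r,r)$. Layer $\ell$ needs at most $r(n_\ell+n_{\ell+1}+n_d)+r^3$ parameters in place of $n_\ell n_{\ell+1}n_d$.

## VI. Conclusion

LoTRA can reproduce full fine-tuning even when the update is far from low rank. Under our normalizations, the worst-case mean-square rate is $1/r$ in fixed depth and $1/(rL)$, up to logarithms, in residual networks.

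These are expressiveness results. The adapters are computed from the full update, and we have not shown that training the Tucker factors finds them. We also do not know whether the logarithms in Theorem 3 can be removed.

## Appendix: Technical Proofs

### A. Proof of Lemma 1

Put $D'=\mathcal E'(v)$ and $D''=\mathcal E''(v)$. Expanding (1) gives
$$\begin{aligned}\langle v,\delta\rangle={}&\langle N_1Q_1D',X\rangle+\langle D'Q_3N_3,X\rangle+\langle N_1Q_1D'Q_3N_3,X\rangle\\&+\frac1k\sum_j\big[(g_j^\top D''h_j)(g_j^\top Xh_j)-\langle D'',X\rangle\big].\end{aligned}$$
Each term has mean zero.

For any matrix $Y$, we have $\mathbb E\operatorname{tr}(N_iY)^2\le2\|Y\|_F^2/k$. This bounds the first two terms. For the third term, apply it to $N_1$, and then to each entry of $Q_1D'Q_3N_3X^\top$. For the last term, use Cauchy–Schwarz and $\mathbb E(g^\top Yh)^4\le9\|Y\|_F^4$. Together these give
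$$\|\langle v,\delta\rangle\|_{L^2}\le\frac{\|X\|_F}{\sqrt k}\Big(\sqrt2\|Q_1D'\|_{\rm op}+\sqrt2\|D'Q_3\|_{\rm op}+\frac2{\sqrt k}\|Q_1D'\|_F+3\|D''\|_F\Big).\tag{4}$$

Write $\tau_i=\tau_i(k)$. Since $\|Q_iE^{(i)}\|_{\rm op}=\sigma_{2k+1}(E^{(i)})\le\tau_i/\sqrt k$, we have
$$\|Q_1D'\|_{\rm op}\le\frac{\tau_1|v|}{\sqrt k},\quad\|D'Q_3\|_{\rm op}\le\frac{\tau_3|v|}{\sqrt k},\quad\|D''\|_F\le\frac{\tau_2|v|}{\sqrt k},\quad\|Q_1D'\|_F\le\tau_1|v|.$$
As $(2+\sqrt2)\tau_1+3\tau_2+\sqrt2\tau_3\le5\tau$, this proves (a).

Next take $v=e_q$ in (4), bound operator norms by Frobenius norms, and sum squares over $q$. Since $\|\mathcal E\times_iQ_i\|_F\le\tau_i$, we obtain $\|\delta\|_{L^2}\le5\tau\|X\|_F/\sqrt k$. Gaussian hypercontractivity [13] states that a polynomial $Y$ of degree at most four in Gaussian variables satisfies
$$\|Y\|_{L^p}\le(p-1)^2\|Y\|_{L^2},\qquad p\ge2.\tag{5}$$
Thus $\|\delta\|_{L^4}^2\le\sum_q\|\delta_q\|_{L^4}^2\le81\|\delta\|_{L^2}^2$, which proves (b).

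Finally, $P_2E^{(2)}=E^{(2)}\Pi$, where $\Pi$ projects onto the corresponding right singular vectors. Therefore
$$\|\mathcal E'(e_q)\|_F^2+\|\mathcal E''(e_q)\|_F^2=\|\mathcal E(e_q)\|_F^2,$$
and (4) gives (c). ∎

### B. Proof of Theorem 1

Let $\hat z_\ell$ be the adapted states, and put
$$w_\ell=\mathcal A_{\ell,\rm tg}[X(\hat z_\ell)],\qquad\delta_\ell=(\widehat{\mathcal E}_\ell-\mathcal E_\ell)[X(\hat z_\ell)].$$
Then $\hat z_{\ell+1}=w_\ell+\delta_\ell$. Replacing the layers one at a time, from first to last, gives
$$\Psi_{\rm ft}-\Psi_{\rm tg}=\sum_\ell\big[F_\ell(w_\ell+\delta_\ell)-F_\ell(w_\ell)\big]=\sum_\ell\langle\nabla F_\ell(w_\ell),\delta_\ell\rangle+\sum_\ell R_\ell,$$
where $R_\ell=\int_0^1(1-s)\,D^2F_\ell(w_\ell+s\delta_\ell)[\delta_\ell,\delta_\ell]\,ds$.

Conditionally on the earlier layers, $w_\ell$ and $X(\hat z_\ell)$ are fixed. The linear terms are therefore martingale differences. They are orthogonal in $L^2$, and Lemma 1(a) bounds each of them. For the remainders, use $|R_\ell|\le H_\ell|\delta_\ell|^2/2$ and Lemma 1(b). ∎

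### C. Proof of Theorem 2

Use the adapter of Theorem 1 with $k=\lfloor r/3\rfloor$. For $y\in\mathbb R^n$, let $\|y\|_{(p)}=(n^{-1}\sum_q|y_q|^p)^{1/p}$.

The $j$-th derivative of a target layer multiplies its $j$ arguments coordinatewise and then applies the matrix $(\phi^{(j)}_{\ell,p,q}(z_p))_{q,p}$. By (3), this matrix has norm at most $M$ for $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(\infty)}$. By interpolation, the same holds for every $\|\cdot\|_{(p)}$. The chain rule and Hölder's inequality now give
$$|D^jF_\ell(z)[y_1,\dots,y_j]|\le C\prod_i\|y_i\|_{(p_i)}\quad\text{if }1\le j\le K+2\text{ and }\sum_i\frac1{p_i}\le1.\tag{6}$$
In particular, we may take $G_\ell\le C/\sqrt{n_{\ell+1}}$ and $H_\ell\le C/n_{\ell+1}$. Also, $B_\ell\le M\sqrt{n_\ell}$ and $\tau(\mathcal E_\ell,k)\le M\sqrt{3n_{\ell+1}/n_\ell}$.

Call a random variable *controlled* if each of its moments is bounded in terms of $M,L,K$ and the exponents involved. We claim that $\|\partial^\alpha\hat z_\ell\|_{(p)}$ is controlled for $1\le|\alpha|\le K$ and $p<\infty$.

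This is clear for $\hat z_1=x$. Suppose that it holds for $\ell$. The chain rule shows that $n_\ell^{-1/2}\|\partial^\alpha X(\hat z_\ell)\|_F$ and $\|\partial^\alpha w_\ell\|_{(p)}$ are controlled for $|\alpha|\le K$. Moreover,
$$\partial^\alpha\delta_\ell=(\widehat{\mathcal E}_\ell-\mathcal E_\ell)[\partial^\alpha X(\hat z_\ell)].$$
Applying Lemma 1(c) and (5) conditionally on the earlier layers shows that $\sqrt r\,\|\partial^\alpha\delta_\ell\|_{(p)}$ is controlled. This completes the induction.

Now differentiate the expansion in Appendix B. The linear part becomes a bounded number of terms
$$\big\langle\partial^\beta[\nabla F_\ell(w_\ell)],\ \partial^{\alpha-\beta}\delta_\ell\big\rangle.$$
By (6), with one exponent equal to 2, the quantity $\sqrt{n_{\ell+1}}\,|\partial^\beta[\nabla F_\ell(w_\ell)]|$ is controlled. Conditional use of Lemma 1(a) and (5) bounds each term by $C/r$ in $L^p$. The width factors cancel.

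Each term of $\partial^\alpha R_\ell$ is a derivative $D^jF_\ell$ with $j\le K+2$. Two of its arguments are derivatives of $\delta_\ell$, and the others are derivatives of $w_\ell+s\delta_\ell$. By (6), its $L^p$ norm is also at most $C/r$. ∎

### D. Proof of Lemma 2

We begin with some facts about variation. If an interval is cut into consecutive pieces $J$, then
$$V(y)\le\sum_JV(y;\bar J),\qquad\sum_JV(y;J)^2\le V(y)^2.$$
If $y$ vanishes at the cuts, then also $V(y)^2\le2\sum_JV(y;\bar J)^2$.

For vector sequences $Y_0,\dots,Y_N$ and $\beta_0=0,\beta_1,\dots,\beta_N$, we have
$$\Big|\sum_{i=1}^N\langle Y_i-Y_{i-1},\beta_i\rangle\Big|\le(1+\log_2N)\,V(Y)V(\beta).\tag{7}$$
To see this, let $i_j$ be $i$ rounded down to a multiple of $2^j$, and write $\beta_i=\sum_j(\beta_{i_j}-\beta_{i_{j+1}})$. For fixed $j$, the resulting sum pairs increments of $Y$ over disjoint blocks with increments of $\beta$ over disjoint blocks. Cauchy–Schwarz bounds it by $V(Y)V(\beta)$.

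Take $Y_i-Y_{i-1}=c_ig_i$, with orthonormal $g_i$ and $\sum c_i^2=1$. Then $V(Y)=1$, so
$$\Big(\sum_i\langle g_i,\beta_i\rangle^2\Big)^{1/2}\le(1+\log_2N)\,V(\beta).\tag{8}$$

The path $\Gamma$ is a sum of at most $2\Lambda$ parts. There is one random part for each type, one part of discarded triples for each $h$ and slice, and the part $-S_{\rm rem}$. It suffices to prove (a)–(c), without the factor $\Lambda$, for a single part $\Gamma_0$. Each part vanishes at the endpoints of $\nu$ consecutive intervals covering $(0,1]$, which we call *cycles*.

**Deterministic parts.** The total variation on a cycle, in operator norm, is at most $\eta$, where
$$(\eta,\nu)=\Big(\frac{2\sqrt{2h}}{\theta T},\frac1h\Big)\quad\text{or}\quad(\eta,\nu)=\Big(\frac2T,T\Big).$$
The first case uses the bound $h/\sqrt{\theta^2T\rho}$ on the discarded singular values. In both cases $\eta\le3/(\theta T)$ and $\nu\eta^2\le8/T\le8\theta^2$. This proves (a) and (b) for these parts.

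**Random parts.** On an interval $I$,
$$\Gamma_0(t)=\eta\,U\Big(\sum_{i\le m(t)}g_ig_i^\top-\frac{\rho\lambda_I(t)}kI_k\Big)W.$$
Here $|m(t)-\rho\lambda_I(t)|\le1$, and the difference is zero at slot endpoints. If $k\le\rho$, then $k$ divides $\rho$, and $\Gamma_0$ vanishes every $k$ slots. If $k>\rho$, we take the whole of $I$ as a cycle. With $\kappa=\min(k,\rho)$, we get
$$\nu\le T/\kappa,\qquad\nu\eta^2\kappa/k\le4/T,\qquad\nu\eta^2\le4\theta^2.\tag{9}$$
The last inequality uses $k\le\theta^2T\rho$ and $\theta^2T\ge1$.

On each cycle,
$$\Gamma_0(t)=\eta\,U\big(P_+(t)-P_-(t)-\varphi(t)I_k\big)W.\tag{10}$$
Each of $P_\pm$ starts at zero and increases by adding at most $\kappa$ distinct projectors $g_ig_i^\top$. The scalar function $\varphi$ has total variation at most $2\kappa/k$.

Let $P$ be a uniformly random projector of rank $0<j<k$, and let $y$ be a unit vector. Then $y^\top Py$ has the Beta$(j/2,(k-j)/2)$ law. Its mean is $j/k$, its variance is at most $2j/k^2$, and its second moment is at most $3j^2/k^2$. These bounds also hold for $j=0$ and $j=k$.

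By polarization, $u^\top\Gamma_0(t)v$ has standard deviation at most $C\eta/\sqrt k=2C/T$. Its mean is at most $\eta/k\le2/T$ in absolute value. This proves (a).

The increments of $P_\pm(t)y$ are orthogonal. Its 2-variation on a cycle is therefore the norm of its final value. By (10) and the second-moment bound,
$$\big\|V(\Gamma_0v;\bar J)^2\big\|_{L^2}\le C\eta^2\kappa/k$$
on each cycle $J$. Summing and using (9) proves (b) for $\Gamma_0v$. The transpose is treated identically.

**Part (c).** On each cycle $J$, choose a value $\alpha_J$ of $\alpha$. Let $J(s)$ be the cycle containing $s$. Since $\Gamma_0$ vanishes at cycle endpoints,
$$\int_{(0,t]}d\Gamma_0\,\alpha=\Gamma_0(t)\alpha_{J(t)}+\int_{(0,t]}d\Gamma_0(s)\big(\alpha(s)-\alpha_{J(s)}\big).$$
The first path vanishes at the cuts, and its 2-variation is at most $C\eta\sqrt\nu\sup|\alpha|$.

On a cycle $J$, the second path has 2-variation at most $C\eta\log T\,V(\alpha;J)$. For deterministic parts and for the $\varphi$ term in (10), this follows from the total variation bounds. For $P_\pm$, the increments are orthogonal before $U$ is applied. We then use (8) with $\beta_i=W(\alpha(s_i)-\alpha_J)$, where the $s_i$ are the jump times and $V(\beta)\le2V(\alpha;J)$.

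Finally, $\sum_JV(\alpha;J)\le\sqrt\nu\,V(\alpha)$ and $\eta\sqrt\nu\le3\theta$. This proves (c). ∎

### E. Proof of Theorem 3

Constants here depend only on $M$ and $n_d$. Vector norms are divided by $\sqrt n$, and inner products by $n$.

**The adapter.** Put $R=rL$ and $\Lambda=2n_d\lceil\log_2(2R)\rceil^2$. Let $T$ be the largest power of two with $\Lambda T\le2R$. Put $\theta=c_0/(\Lambda\log T)$, with a small constant $c_0$ chosen below. For $R\ge R_0$, we have $T\ge2$ and $T^{-1/2}\le\theta\le1$.

Set $t_\ell=\ell/(2L)$ and $S(t_\ell)=\sum_{j\le\ell}E_j^{(2)}$. Interpolate linearly and reflect about $t=1/2$. Apply the construction to $S/(2M)$ and rescale.

Use $\widehat S(t_\ell)-\widehat S(t_{\ell-1})$ as the update of block $\ell$. Since $\Lambda T/(2L)\le r$, it is a sum of at most $r$ rank-one tensors. Copy the input and output layers from the target.

**The error recursion.** Let $\Phi_\ell$ be the target branch, and let $a(z)$ be the vectorization of $X(z)$. Put
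$$N_\ell=\Gamma(t_\ell)-\Gamma(t_{\ell-1}),\quad d_\ell=\hat z_\ell-z_\ell,\quad a_\ell=a(z_\ell),\quad\alpha_\ell=a(\hat z_\ell)-a_\ell .$$
Then $d_1=0$ and
$$d_{\ell+1}=d_\ell+\Phi_\ell(z_\ell+d_\ell)-\Phi_\ell(z_\ell)+N_\ell a_\ell+N_\ell\alpha_\ell.\tag{11}$$

Define $v_{L+1}=\big(n(\phi^{\rm out}_p)'(z_{L+1,p})\big)_p$ and $v_\ell=(I+D\Phi_\ell(z_\ell))^\top v_{\ell+1}$. The sequences $a_\ell$ and $v_\ell$ are deterministic. Assumption 3 gives
$$|a_\ell|+\|v_\ell\|_\infty\le C,\qquad|a_{\ell+1}-a_\ell|+|v_{\ell+1}-v_\ell|\le C/L.\tag{12}$$

Let $\mathsf A$ and $\mathsf B$ be the 2-variations of the partial sums, starting from zero, of $N_\ell a_\ell$ and $N_\ell^\top v_{\ell+1}$. We have
$$\sum_{j\le\ell}N_ja_j=\Gamma(t_\ell)a_1+\sum_{s<\ell}\big(\Gamma(t_\ell)-\Gamma(t_s)\big)(a_{s+1}-a_s),$$
and there is a similar formula for the transpose. Lemma 2(b) and (12) give
$$\|\mathsf A\|_{L^4}+\|\mathsf B\|_{L^4}\le C\Lambda/\sqrt T.\tag{13}$$

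**Stability.** The bounds on $b'$ and $b''$ imply
$$|\alpha_j-\alpha_\ell|\le M|d_j-d_\ell|+M\|z_j-z_\ell\|_\infty|d_\ell|.$$
Hence $\sup|\alpha|+V(\alpha)\le CV(d)$.

By the Schur test, $\Phi_\ell$ is $(M/L)$-Lipschitz. Gronwall's inequality applied to (11) therefore bounds $V(d)$ by a constant times the 2-variation of the partial sums of $N_\ell(a_\ell+\alpha_\ell)$. Apply Lemma 2(c) with $\alpha(t)=\alpha_\ell$ on $(t_{\ell-1},t_\ell]$ and $\alpha$ constant afterwards. We obtain
$$V(d)\le C\mathsf A+C\Lambda\theta\log T\;V(d).$$
Choose $c_0$ so that the last coefficient is at most $1/2$. Then every realization satisfies
$$V(d)+V(\alpha)\le C\mathsf A.\tag{14}$$

**The output.** Pair (11) with $v_{\ell+1}$. The bounds on $\|v_{\ell+1}\|_\infty$ and on the second derivatives of the edges give
$$\langle v_{\ell+1},d_{\ell+1}\rangle-\langle v_\ell,d_\ell\rangle=\langle v_{\ell+1},N_\ell a_\ell\rangle+\langle N_\ell^\top v_{\ell+1},\alpha_\ell\rangle+O(|d_\ell|^2/L).$$
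Also, $\Psi_{\rm ft}-\Psi_{\rm tg}=\langle v_{L+1},d_{L+1}\rangle+O(|d_{L+1}|^2)$. Summing over $\ell$ and using (7) and (14),
$$|\Psi_{\rm ft}-\Psi_{\rm tg}|\le\Big|\sum_\ell\langle v_{\ell+1},N_\ell a_\ell\rangle\Big|+C\log(2L)\,\mathsf A\mathsf B+C\mathsf A^2 .$$

Summation by parts rewrites the remaining sum as
$$\langle v_{L+1},\Gamma(t_L)a_L\rangle-\sum_{\ell<L}\Big[\langle v_{\ell+2}-v_{\ell+1},\Gamma(t_\ell)a_{\ell+1}\rangle+\langle v_{\ell+1},\Gamma(t_\ell)(a_{\ell+1}-a_\ell)\rangle\Big].$$
By Lemma 2(a) and (12), its $L^2$ norm is at most $C\Lambda/(\theta T)$. With (13) and $T>R/\Lambda$, we conclude that
$$\|\Psi_{\rm ft}(x)-\Psi_{\rm tg}(x)\|_{L^2}\le\frac{C\Lambda^2\log R}{T}\le\frac{C\log^7R}{R}.\qquad∎$$

### F. Proof of Theorem 4

**Part (a).** Put $k=2r$ and $\epsilon=\gamma/(4\sqrt k)$, and use the single basis function $\sin$. For an input $(x,x')\in\mathbb R^{2k}$, write $u_q=\sin x_q$ and $w_q=\sin x'_q$. Define
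$$\Psi_{\rm pt}=\frac1k\sum_{q=1}^k\sin w_q,\qquad\Psi_{\rm tg}=\frac1k\sum_{q=1}^k\sin(w_q+\epsilon u_q).$$
Assumption 2 holds with $M=2$. Choose $\mu$ so that $u$ is uniform on $[-1,1]^k$ and $w$ is independent and uniform on $\{0,1\}^k$.

The first-layer update of a rank-$r$ adapter is a matrix of rank at most $r$. Its hidden vector, and hence its output, is therefore a function of $(w,Pu)$ for some orthogonal projector $P$ of rank $r$.

We first bound how well $u$ can be estimated from $Pu$. The differential entropy of $u$ is $2r\log2$. Its covariance is $I/3$, so the entropy of $Pu$ is at most $(r/2)\log(2\pi e/3)<2r\log2$. Thus the $r$-dimensional vector $(I-P)u$ has nonnegative conditional entropy given $Pu$. The Gaussian maximum-entropy bound then gives
$$\mathbb E|u-\tilde u(Pu)|^2\ge\frac r{2\pi e}\tag{15}$$
for every measurable $\tilde u$.

For fixed $u$, the Walsh coefficient of $\Psi_{\rm tg}$ at the sign $2w_q-1$ is $D(u_q)/k$, where
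$$D(s)=\sin(1/2)\cos(1/2+\epsilon s).$$
On $[-1,1]$, the function $D$ is monotone and $|D'|\ge\epsilon/9$. The corresponding coefficient of $\Psi_{\rm ft}$ is a function of $Pu$. Clipping it to the range of $D/k$ can only reduce the error, so we may write it as $D(\tilde u_q(Pu))/k$. Bessel's inequality and (15) give
$$\|\Psi_{\rm ft}-\Psi_{\rm tg}\|_{L^2(\mu)}^2\ge\frac{\epsilon^2}{81k^2}\cdot\frac r{2\pi e}\ge\frac{c^2\gamma^2}{r^2}.$$

For the uniform bound, let $u$ be a vertex of $\ker P\cap[-1,1]^k$. At least $r$ of its coordinates are $\pm1$. The adapter takes the same value at $(u,w)$ and $(-u,w)$, whereas
$$\Psi_{\rm tg}(u,w)-\Psi_{\rm tg}(-u,w)=\frac2k\sum_q\cos w_q\,\sin(\epsilon u_q).$$
As $w$ ranges over $\{0,1\}^k$, the maximum and minimum of this expression differ by at least $(1-\cos1)\sin\epsilon$. Some input therefore has error at least $c\gamma/\sqrt r$.

**Part (b).** Put $k=4rL$ and $n=2k$. Let $z_1=x=(u,w)$ be uniform on $\{\pm1\}^{2k}$. The blocks use the basis $\{z\}$, and the output layer uses $\{1,z,z^2\}$.

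The pre-trained branches are zero. Each target branch adds $u/(L\sqrt k)$ to the second half of the state. In both networks, the output is $1/n$ times the squared Euclidean norm of that half. Thus
$$\Psi_{\rm tg}=\frac1n\big|w+u/\sqrt k\big|^2,$$
and Assumption 3 holds with $M=4$.

For any rank-$r$ adapter, $z_{L+1}=(I+Y)z_1$ with $\operatorname{rank}Y\le rL$. Whatever output coefficients are chosen, the quadratic part of $\Psi_{\rm ft}$ is a diagonal matrix plus a matrix of rank at most $2rL=k/2$. Its Walsh coefficients at the monomials $u_pw_q$ therefore form a matrix of rank at most $k/2$. For $\Psi_{\rm tg}$, this matrix is $k^{-3/2}I_k$. Bessel's inequality and the Eckart–Young theorem give
$$\|\Psi_{\rm ft}-\Psi_{\rm tg}\|_{L^2(\mu)}\ge k^{-3/2}\sqrt{k/2}=\frac1{4\sqrt2\,rL}.\qquad∎$$

## References

[1] Z. Liu et al., "KAN: Kolmogorov–Arnold networks," *ICLR*, 2025.

[2] Y. Gao, M. K. Ng, and V. Y. F. Tan, "Low tensor-rank adaptation of Kolmogorov–Arnold networks," arXiv:2502.06153, 2025.

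[3] E. J. Hu et al., "LoRA: Low-rank adaptation of large language models," *ICLR*, 2022.

[4] L. De Lathauwer, B. De Moor, and J. Vandewalle, "A multilinear singular value decomposition," *SIAM J. Matrix Anal. Appl.*, vol. 21, 2000.

[5] Y. Zeng and K. Lee, "The expressive power of low-rank adaptation," *ICLR*, 2024.

[6] S. Malladi, A. Wettig, D. Yu, D. Chen, and S. Arora, "A kernel-based view of language model fine-tuning," *ICML*, 2023.

[7] U. Jang, J. D. Lee, and E. K. Ryu, "LoRA training in the NTK regime has no spurious local minima," *ICML*, 2024.

[8] K. Dewage et al., "LoRA-CRAFT: Cross-layer rank adaptation via frozen Tucker decomposition of pre-trained attention weights," arXiv:2602.17510, 2026.

[9] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," *SOSA*, 2021.

[10] Z. Bujanović and D. Kressner, "Norm and trace estimation with random rank-one vectors," *SIAM J. Matrix Anal. Appl.*, vol. 42, 2021.

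[11] S. Arora, R. Ge, B. Neyshabur, and Y. Zhang, "Stronger generalization bounds for deep nets via a compression approach," *ICML*, 2018.

[12] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, vol. 67, 1936.

[13] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997, Ch. 5.
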